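\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Compression schemes for learnable classes of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression schemes for distributions were introduced by Ashtiani, Ben-David,
Harvey, Liaw, Mehrabian and Plan (2018). Such a scheme describes a distribution,
up to error $\eps$, by a few points chosen from a sample of it and a few bits.
They proved that compression suffices for density estimation, and asked whether
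it is also necessary.
We give a quantitative answer. Every class of densities of pseudo-dimension $d$
has schemes that keep $2^{O(d)}$ points, however small $\eps$ is.
Every class that is learnable in Hellinger distance with $D/\eps^2$ samples
has schemes of size $O(D\log(1/\eps))$, which reverses their implication up to
logarithmic factors. In total variation distance the second statement is false,
and the right size is about $D/\eps$.
The first result uses the minimax and dual VC dimension argument of Moran and
Yehudayoff, with a weak learner in which the sample points vote on the densities.
\end{abstract}

\section{Introduction}

A few well chosen sample points can say more about a distribution than many random ones.
Ashtiani et al.~\cite{ABHLMP} turned this observation into a method for density
estimation, and used it to find the sample complexity of learning mixtures of
Gaussians up to logarithmic factors.

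Their method is modeled on sample compression for classification. There,
compression is sufficient for learning by Littlestone and Warmuth~\cite{LW}, and
necessary by Moran and Yehudayoff~\cite{MY}. Ashtiani et al.\ proved sufficiency
for distributions and left necessity open.

\subsection{Learning}

Fix a $\sigma$-finite measure space $X$. A density is a measurable function
$f:X\to[0,\infty)$ with $\int f=1$, and $P_f$ is its distribution.
A class $F$ is a nonempty countable\footnote{Countability only serves to avoid
measurability problems. A class that is separable in $L^1$, such as any class on $\R^r$,
may be replaced by a countable dense subclass at the cost of constant factors.}
set of densities. We consider the total variation and Hellinger distances,
$$\TV(f,g)=\frac12\int|f-g|=1-\int f\wedge g,
\qquad \He(f,g)^2=\frac12\int\big(\sqrt f-\sqrt g\big)^2,$$
where $\wedge$ is the pointwise minimum. To treat them together, let $(\dist,a)$ be
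either $(\TV,1)$ or $(\He,2)$. In both cases $\dist$ is a metric bounded by $1$,
the function $\dist^a$ is jointly convex, and $\He^2\le\dist^a\le\TV$.

A learner for $F$ with $n$ samples and accuracy $\delta$ is a measurable map $A$ from
$X^n$ to densities so that for every $g\in F$,
$$\Pr_{S\sim P_g^n}\big[\dist(A(S),g)\le\delta\big]\ge 2/3 .$$
The least such $n$ is denoted by $n_F(\delta)$.

The analog of a VC class is defined through the binary matrix whose rows are the
functions $f\in F$, whose columns are the pairs $(x,r)\in X\times\R$, and whose entry
is $1$ when $f(x)\ge r$. The \emph{pseudo-dimension} of $F$ is the largest number of
columns on which the rows show all binary patterns. The \emph{dual pseudo-dimension} is
the largest number of rows on which the columns show all patterns.
If the former is $d$, then the latter is less than $2^{d+1}$~\cite{Assouad}.

Classes of pseudo-dimension $d$ are learnable in Hellinger distance with
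$O(d\log(2/\delta)/\delta^2)$ samples\footnote{Constants hidden by $O$ and $\Omega$
are absolute, and $\log$ is to base $2$.}~\cite{BBS}.
They include all classes whose Yatracos sets $\{x:f(x)>f'(x)\}$, for $f,f'\in F$,
have VC dimension $d$, which is the usual condition for learning in total
variation~\cite{DL}. Indeed, two rows that show complementary patterns on some columns
$(x_i,r_i)$ give a Yatracos set that shows the first pattern on the points $x_i$.

\subsection{Compression}

\paragraph{Definition.}
A compression scheme for $F$ with accuracy $\eps$, kernel size $\tau$, $t$ bits and
sample size $m$ is a measurable \emph{reconstruction map}
$$\rho:X^{\le\tau}\times\{0,1\}^t\to F$$
with the following property. For every $g\in F$, with probability at least $2/3$ over
$S\sim P_g^m$, there are a sequence $Z$ of at most $\tau$ points of $S$ (repetitions
are allowed) and a string $b\in\{0,1\}^t$ so that
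$$\dist(\rho(Z,b),g)\le\eps .$$
We call $(Z,b)$ the \emph{message}, and $\tau+t$ the \emph{size} of the scheme.
The compressor knows $g$ when it chooses the message. The reconstructor sees only the message.

\paragraph{Motivation and background.}
Small schemes yield learners.

\begin{theorem}[Compression implies learnability \cite{ABHLMP}]
\label{thm:learn}
There is a constant $c\ge1$ so that if $F$ has a scheme with parameters
$\eps,\tau,t$ and $m\ge1$, then
$$n_F(c\eps)\le O\big(m+(\tau\log(2m)+t+1)/\eps^2\big).$$
\end{theorem}

\begin{proof}
Draw $2m$ points and apply $\rho$ to every message that can be formed from them.
This gives $N\le(2m+1)^\tau2^t$ densities, and with probability at least $8/9$ one of
them is within $\eps$ of the target. Given such a list, $O(\log(2N)/\eps^2)$ fresh points
suffice to select a member within $c\eps$ of the target with probability $9/10$.
See~\cite{DL} for total variation and~\cite{Birge} for Hellinger distance.
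\end{proof}

The question of~\cite{ABHLMP} is whether the converse holds.
It has content only once a size is specified, since a compressor may keep the entire
input of a learner. If $n_F(\eps)=D/\eps^2$, this trivial scheme keeps about $D/\eps^2$
points, and Theorem~\ref{thm:learn} returns a bound of about $D/\eps^4$.
We consider two quantitative forms of the question.
\begin{enumerate}
\item Does every class of finite pseudo-dimension have schemes whose kernel size does not
depend on $\eps$? This is the counterpart of the theorem of~\cite{MY}.
\item Does every class that is learnable with $D/\eps^2$ samples have schemes of size
about $D$? This would mean that Theorem~\ref{thm:learn} loses almost nothing.
\end{enumerate}
Schemes can be combined in ways that learners cannot. In particular, a scheme for $F$
gives a scheme for mixtures of members of $F$~\cite{ABHLMP}. A converse therefore yields
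new learning bounds.

\paragraph{Previous constructions.}
Ashtiani et al.\ compress Gaussians in $\R^r$ to $O(r\log(2r))$ points, using the
geometry of Gaussian samples. Ben-David, Bie, Canonne, Kamath and Singhal~\cite{BBCKS}
showed that compression is equivalent to list learning and to private learning with
public data. For Yatracos dimension $d$, their results give kernels of about $d/\eps$ points.
We know of no earlier general construction with a kernel that is bounded, or even
polylogarithmic in $1/\eps$.

For labeled data much more is known. The scheme of~\cite{MY} was extended to bounded
real-valued classes in~\cite{HKS,AHKS}. For binary classes, Chernikov~\cite{Chernikov}
recently obtained proper schemes, and Cai et al.~\cite{Cai} obtained schemes of nearly
quadratic size. These schemes store labels or rounded function values.
Here the natural label of $x$ is $g(x)$. It is not part of the sample, and it ranges over
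unboundedly many scales, so no fixed number of bits approximates it.

\subsection{Our contribution}

Throughout, $0<\eps\le1/2$. The first question has a positive answer.

\begin{theorem}[Bounded kernels]
\label{thm:vc}
If $F$ has pseudo-dimension $d\ge1$, then for every $\eps$ it has a scheme of accuracy
$\eps$, in either distance, with kernel size $2^{O(d)}$ and
$2^{O(d)}+O(d\log(1/\eps))$ bits.
\end{theorem}

This follows from the next theorem, together with the bounds $d^*<2^{d+1}$ and $\He^2\le\TV$.

\begin{theorem}[Bounded kernels using the dual dimension]
\label{thm:dual}
Let the pseudo-dimension and dual pseudo-dimension of $F$ be at most $d\ge1$ and $d^*\ge1$.
Then $F$ has a scheme of accuracy $\eps$ in total variation with
$$\tau=O(dd^*),\qquad t=O\big(d^*\log(2d)+d\log(d^*/\eps)\big),$$
and $m=O(dd^*\log(2d^*)\log(1/\eps)/\eps)$.
\end{theorem}

For example, take any exponential family with $r$ parameters. After taking logarithms,
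the entries of its matrix are determined by signs of inner products in $\R^{r+2}$.
Hence $d,d^*\le r+2$, and $O(r^2)$ points suffice, whatever the sufficient statistic
and the base measure are.

The construction also applies to samples that are not random.

\begin{theorem}[Arbitrary samples]
\label{thm:worst}
With $\tau$ and $t$ bounded as in Theorem~\ref{thm:dual}, there is a map $\rho$ from
messages to functions $X\to[0,\infty]$ of integral at most $1$ so that the following holds.
For every $g\in F$ and every nonempty finite $Y\subseteq X$, some message $(Z,b)$ with
$Z$ taken from $Y$ satisfies $\rho(Z,b)(x)\ge(1-\eps)g(x)$ for all $x\in Y$.
\end{theorem}

For the second question we make no combinatorial assumption.

\begin{theorem}[Learnability implies compression]
\label{thm:general}
Let $D\ge1$, and assume that $n_F(\delta)\le D/\delta^a$ for all $\delta\in[\eps/4,1]$.
Then $F$ has a scheme of accuracy $\eps$, size $O(D\log(1/\eps))$ and sample size
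$O(D/\eps^a)$.
\end{theorem}

In Hellinger distance $a=2$, and the answer is positive.
To state the resulting equivalence, let $D(\eps)$ be the least $D\ge1$ so that
$n_F(\delta)\le D/\delta^2$ for all $\delta\in[\eps,1]$. Let $K(\eps)$ be the least
$K\ge1$ so that for all $\delta\in[\eps,1]$ there is a scheme of accuracy $\delta$, size
at most $K$ and sample size at most $K/\delta^2$.
By Theorems~\ref{thm:learn} and~\ref{thm:general}, for every class and every $\eps\le1/(8c)$,
$$K(4\eps)\le O\big(D(\eps)\log(1/\eps)\big)
\quad\text{and}\quad
D(c\eps)\le O\big(K(\eps)\log(K(\eps)/\eps)\big).$$

In total variation, a bound $n_F(\delta)\le d/\delta^2$ gives $D=4d/\eps$, and so a scheme
of size about $d/\eps$. The second item below shows that this is nearly optimal, so in
this distance the second question has a negative answer. The first item shows that
learnability alone does not give bounded kernels.

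\begin{claim}[Lower bounds]
\label{clm:lower}
The following hold regardless of the sample size of the scheme.
\begin{enumerate}
\item In Hellinger distance, there is a class with $n_F(\delta)=O(1/\delta^2)$ for which
every scheme of accuracy $\eps$ has $\tau\ge2\log(1/\eps)-3$, whatever $t$ is.
\item In total variation, for every integer $d\ge1$ there is a class with
$n_F(\delta)=O(d/\delta^2)$ for which every scheme of accuracy $\eps<1/16$ has
$\tau\log(d/\eps)+t=\Omega(d/\eps)$.
\end{enumerate}
\end{claim}

As an application, let $F_k$ be the class of mixtures of $k$ members of $F$,
with rational weights.

\begin{corollary}[Mixtures]
\label{cor:mix}
Under the assumption of Theorem~\ref{thm:general}, the class $F_k$ is learnable with
accuracy $O(\eps)$ from $O(kD\log^2(kD/\eps)/\eps^2)$ samples.
\end{corollary}

Suppose that $F$ is learnable with $d/\eps^2$ samples, and ignore logarithms.
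The trivial scheme gives $kd/\eps^4$ samples for $F_k$. So does the reduction of
Ashtiani, Ben-David and Mehrabian~\cite{ABM}, which concerns agnostic learning in total
variation. The corollary gives $kd/\eps^3$ in total variation and $kd/\eps^2$ in
Hellinger distance. The last bound was known for classes of
pseudo-dimension $d$~\cite{Lecestre}.

\paragraph{Proof background and overview.}
The argument of Moran and Yehudayoff starts with a weak learner that succeeds against
every distribution on the sample. The minimax theorem turns it into one distribution on
hypotheses that succeeds at every sample point. The dual VC dimension then replaces this
distribution by boundedly many hypotheses.

We use this argument to build an \emph{envelope}: a function $U$ of bounded integral
with $U\ge g$ on the sample. An envelope is enough, because the members of $F$, truncated
at $2U$, have an $\eps$-net in $L^1$ of size polynomial in $1/\eps$.
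The weak learner must find a function that is at least $g$ on a constant fraction of the
points, without knowing any value of $g$. It does so by holding an election. Each point
ranks the functions by their value at that point. Every election has a small committee
in which each candidate is matched or beaten by some member on a third of the ballots.
The committee depends only on the voters, so the reconstructor can find it, and the
compressor only has to name a member.

Theorem~\ref{thm:general} has a separate proof, which halves the error in each round.
If the reconstructor already has a density $h$ close to $g$, it can imitate most of a
sample from $g$ by sampling from $h$. The compressor sends the $O(D)$ points that cannot
be imitated. The learner succeeds on the imitation with probability $2^{-O(D)}$, so
$O(D)$ bits identify a better approximation.
Refining an estimate scale by scale goes back to Le Cam~\cite{LeCam}, and a packing
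argument of the kind we use to get a short list appears in~\cite{BBCKS}.

\section{Preliminaries}

In this section $F$ may be any nonempty countable set of measurable functions
$X\to[0,\infty)$, with pseudo-dimension at most $d\ge1$ and dual pseudo-dimension at most
$d^*\ge1$. We fix an enumeration of $F$.

\paragraph{Approximations and nets.}
We use three standard facts.

\begin{theorem}
\label{thm:standard}
Let $\mathcal R$ be a family of sets of VC dimension at most $v\ge1$, let $\mu$ be a
distribution for which these sets are measurable, and let $0<\eta<1$.
\begin{enumerate}
\item {\rm\cite{VC,LLS}} There is $s=O(v/\eta^2)$, depending only on $v$ and $\eta$, so that
if $\mu$ has finite support, then some sequence of $s$ points of the support is an
\emph{$\eta$-approximation}. That is, for every $R\in\mathcal R$, the fraction of its terms
that lie in $R$ is within $\eta$ of $\mu(R)$.
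\item {\rm\cite{BEHW}} Intersections of $T$ members of $\mathcal R$ have VC dimension
$O(vT\log(2T))$. If $\mathcal R$ is countable, then with probability at least $2/3$,
a sample of $O(v\log(2/\eta)/\eta)$ independent points meets every $R\in\mathcal R$ with
$\mu(R)>\eta$.
\item {\rm\cite{Haussler}} A subfamily of $\mathcal R$ whose pairwise symmetric differences
have measure larger than $\eta$ has at most $e(v+1)(2e/\eta)^v$ members.
\end{enumerate}
\end{theorem}

\begin{lemma}[Nets below an envelope]
\label{lem:net}
Let $V:X\to[0,\infty]$ be measurable with $\int V\le R$, where $R\ge1$, and let $0<\eta<1$.
There is a list $\mathcal N(V,\eta)\subseteq F$ of size at most $(O(R/\eta))^d$ so that
for every $g\in F$, some $f$ in the list satisfies $\|f\wedge V-g\wedge V\|_1\le\eta$.
\end{lemma}

\begin{proof}
Scan $F$, and keep a function if its truncation at $V$ is at distance more than $\eta$
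from the truncations of all functions kept so far. If $\int V=0$, then one function is kept.
Otherwise, consider the region $\{(x,r):0<r\le V(x)\}$, which has measure at most $R$.
Inside it, the symmetric difference of $\{f(x)\ge r\}$ and $\{f'(x)\ge r\}$ has measure
$\|f\wedge V-f'\wedge V\|_1$. Normalize the measure and apply Theorem~\ref{thm:standard}(3).
\end{proof}

\paragraph{Limits.}
An infinite class may have no function of largest value at a given point, so we add limits.
Let $\bar F$ be the set of functions $X\to[0,\infty]$ that are pointwise limits of sequences
from $F$. If $F$ consists of densities, then $\int h\le1$ for all $h\in\bar F$, by Fatou's lemma.
The second part of the next lemma is a special case of Rosenthal's theorem~\cite{Rosenthal}.

\begin{lemma}
\label{lem:limits}
The pseudo-dimension and dual pseudo-dimension of $\bar F$ are at most $d$ and $d^*$.
Every sequence in $F$ has a subsequence that converges pointwise in $[0,\infty]$.
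\end{lemma}

\begin{proof}
Consider finitely many rows $h\in\bar F$ and columns $(x_i,r_i)$. Choose $r_i'<r_i$ that
is larger than all those values $h(x_i)$ that are smaller than $r_i$. A late enough term
$f$ of a sequence converging to $h$ has $f(x_i)\ge r_i'$ exactly when $h(x_i)\ge r_i$.
So every finite pattern in the matrix of $\bar F$ occurs in the matrix of $F$.

Now let $(f_n)$ be a sequence in $F$, and let $r$ be rational. For all indices
$n_0<\dots<n_{d^*}$, some binary word of length $d^*+1$ differs from
$(1[f_{n_i}(x)\ge r])_i$ for every $x$. By Ramsey's theorem, there is an infinite
subsequence on which one word serves for all choices of indices. A binary sequence that is
not eventually constant contains every word as a subsequence. Hence, along our subsequence,
$1[f_n(x)\ge r]$ is eventually constant for every $x$. Diagonalizing over all rational $r$
gives pointwise convergence.
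\end{proof}

\paragraph{Minimax and elections.}
We use von Neumann's theorem~\cite{Neumann} in the following form. Let $M$ be a finite real
matrix. If for every distribution on the columns some row has average at least $\gamma$,
then for some distribution on the rows every column has average at least $\gamma$.

For finitely many candidates, the next lemma is a known fact on elections.
It comes from sampling a maximal lottery~\cite{Fishburn}, as in the work of
Alon et al.~\cite{ABKKW}. Charikar, Ramakrishnan and Wang~\cite{CRW} showed that even a
committee of constant size exists.

\begin{lemma}[Committees]
\label{lem:committee}
For every $s$ there is $L=O(\log(2s))$ so that the following holds. For every
$Z=(z_1,\dots,z_s)\in X^s$ there are $h_{Z,1},\dots,h_{Z,L}\in\bar F$ so that for every
$g\in F$, some $\ell\in[L]$ satisfies
$$|\{i\in[s]:h_{Z,\ell}(z_i)\ge g(z_i)\}|\ge s/3.$$
\end{lemma}

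\begin{proof}
Let $F^{(N)}$ consist of the first $N$ members of $F$, or of all of them if $|F|<N$.
For $f,g\in F^{(N)}$, let $M(f,g)$ be the fraction of $i$ with $f(z_i)\ge g(z_i)$.
Since $M(f,g)+M(g,f)\ge1$, every distribution $q$ has $q^{\top}Mq\ge1/2$. By the minimax
theorem, there is a distribution $p$ with $\mathbb E_{f\sim p}M(f,g)\ge1/2$ for all
$g\in F^{(N)}$.

The sets $\{f:f(z_i)\ge r\}$, for $i\in[s]$ and $r\in\R$, have at most $s(k+1)$ traces on
any $k$ functions. Their VC dimension is therefore $O(\log(2s))$.
Let $f_{N,1},\dots,f_{N,L}$ be a $1/6$-approximation of $p$ for these sets.
For every $g\in F^{(N)}$, the average of $M(f_{N,\ell},g)$ over $\ell$ is at least $1/3$.

By Lemma~\ref{lem:limits}, there is a sequence of values of $N$ along which each
$f_{N,\ell}$ converges pointwise. Let $h_{Z,\ell}$ be the limits. Given $g$, there are
an index $\ell$ and a set of at least $s/3$ indices $i$ so that $f_{N,\ell}(z_i)\ge g(z_i)$
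on this set for infinitely many of these $N$. The inequalities pass to the limit.
\end{proof}

\section{A compression scheme for VC classes}

The compressor chooses $T=O(d^*)$ groups of $s=O(d)$ sample points, and one member of the
committee of each group. The reconstructor forms the maximum of these $T$ functions, which
is the envelope. The remaining bits choose a member of a net below it.

\begin{lemma}[Envelopes]
\label{lem:envelope}
Let $F$ be as in Section 2. There are $s=O(d)$ and $T=O(d^*)$, depending only on $d$ and
$d^*$, so that the following holds. For every $g\in F$ and every nonempty finite
$Y\subseteq X$, there are $Z_1,\dots,Z_T\in Y^s$ and $\ell_1,\dots,\ell_T\in[L]$ so that
\begin{equation}
\label{eq:U}
U=\max_{j\in[T]}h_{Z_j,\ell_j}
\end{equation}
satisfies $U(x)\ge g(x)$ for all $x\in Y$.
\end{lemma}

\begin{proof}
Consider the finite set $\mathcal H=\{h_{Z,\ell}:Z\in Y^s,\ \ell\in[L]\}\subseteq\bar F$.
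Let $q$ be a distribution on $Y$. By Lemma~\ref{lem:limits}, applied to the columns
$(x,g(x))$, the sets $\{x\in Y:h(x)\ge g(x)\}$ with $h\in\bar F$ have VC dimension at most $d$.
For a suitable $s=O(d)$, they have a $1/12$-approximation $Z\in Y^s$ with respect to $q$.
By Lemma~\ref{lem:committee} for this $Z$, some $h\in\mathcal H$ satisfies
$$q(\{x\in Y:h(x)\ge g(x)\})\ge1/3-1/12=1/4.$$
Since $q$ was arbitrary, the minimax theorem gives a distribution $p$ on $\mathcal H$ with
$$p(\{h\in\mathcal H:h(x)\ge g(x)\})\ge1/4\qquad\text{for all }x\in Y.$$
By Lemma~\ref{lem:limits}, the subsets of $\mathcal H$ in this display have VC dimension at
most $d^*$. A $1/8$-approximation of $p$ for them has $T=O(d^*)$ terms, and it meets each
of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $g\in F$, and let $Y$ be the set of points in the sample $S$.

\paragraph{Compression.}
Apply Lemma~\ref{lem:envelope}, and let $V=2U$. Since $\int V\le2T$,
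Lemma~\ref{lem:net} gives $f\in\mathcal N(V,\eps/2)$ with
\begin{equation}
\label{eq:close}
\|f\wedge V-g\wedge V\|_1\le\eps/2 .
\end{equation}
The kernel is the concatenation of $Z_1,\dots,Z_T$, of length $sT=O(dd^*)$.
The bits record $\ell_1,\dots,\ell_T$ and the position of $f$ in $\mathcal N(V,\eps/2)$.
Their number is $T\lceil\log L\rceil+O(d\log(T/\eps))$, which is within the stated bound.

\paragraph{Reconstruction.}
Split the kernel into its $T$ groups, compute $U$ by~\eqref{eq:U}, and output the indicated
member of $\mathcal N(2U,\eps/2)$. On a malformed message, output the first member of $F$.

This map is measurable if all choices are made in a fixed order. In
Lemma~\ref{lem:committee}, take the first $L$-tuple from $F^{(N)}$ for which all the
averages are at least $1/3$. It is determined by finitely many comparisons between values
at $Z$. In the usual proof of Ramsey's theorem, always take the least available index and
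the least color that occurs infinitely often. The selected subsequence is then a Borel
function of the given sequence. So $h_{Z,\ell}(x)$ is jointly measurable in $(Z,x)$.
By Tonelli's theorem, the distances that define $\mathcal N(2U,\eps/2)$ are measurable
functions of the message.

\paragraph{Correctness.}
Consider the countable family of sets
$$B(f_1,\dots,f_T)=\big\{x:2\max_jf_j(x)<g(x)\big\},\qquad f_1,\dots,f_T\in F.$$
Each is an intersection of $T$ sets from a family of VC dimension at most $d$.
By Theorem~\ref{thm:standard}(2) and the choice of $m$, with probability at least $2/3$ the
sample meets every such set of $P_g$-measure larger than $\eps/2$. Assume that it does.

Write $h_{Z_j,\ell_j}=\lim_nf_{j,n}$ with $f_{j,n}\in F$, and let
$B_n=B(f_{1,n},\dots,f_{T,n})$. Since $U\ge g$ on the finite set $Y$, for all large $n$ the
set $B_n$ misses $Y$, and so $P_g(B_n)\le\eps/2$. A point with $V(x)<g(x)$ lies in $B_n$ for
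all large $n$. By Fatou's lemma $P_g(V<g)\le\eps/2$, and therefore
$\int g\wedge V\ge1-\eps/2$. Together with~\eqref{eq:close},
$$\int f\wedge g\ \ge\ \int g\wedge V-\|f\wedge V-g\wedge V\|_1\ \ge\ 1-\eps .$$
That is, $\TV(f,g)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We use Lemma~\ref{lem:envelope} twice. The first part of the message describes an envelope
$U$ for $g$ on $Y$, and a function $f\in\mathcal N(U,\eps/T)$ with
$\|f\wedge U-g\wedge U\|_1\le\eps/T$. It determines the set
$$F'=\{f'\wedge U\ :\ f'\in F,\ \|f'\wedge U-f\wedge U\|_1\le\eps/T\},$$
which contains $g\wedge U$. Truncation at $U$ either leaves a column unchanged or makes it
zero, and every finite set of rows of $F$ already has a zero column. So the two dimensions
of $F'$ are at most $d$ and $d^*$.

The second part of the message describes an envelope $U'=\max_{j\in[T]}h_j$ for $g\wedge U$
on $Y$, with $h_j\in\overline{F'}$. On $Y$ we have $U'\ge g\wedge U=g$.
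By Fatou's lemma $\|h_j-f\wedge U\|_1\le\eps/T$, so
$$\int U'\le\int f\wedge U+\sum_j\|h_j-f\wedge U\|_1\le1+\eps .$$
The reconstruction is $U'/(1+\eps)$.
\end{proof}

\section{A compression scheme for learnable classes}

In this section $F$ is an arbitrary class. The scheme proceeds in rounds, and the following
lemma describes one of them.

\begin{lemma}[One round]
\label{lem:round}
Let $A$ be a learner for $F$ with $n$ samples and accuracy $\delta$, and let $\alpha>0$.
For every $h\in F$ and $Z\in X^{\le n}$ there is a list $\Lambda(h,Z)\subseteq F$ of size at
most $4e^{50n\alpha}$, depending measurably on $Z$, so that the following holds.
If $g\in F$ and $\He(g,h)^2\le\alpha$, then with probability at least $1/4$, a sample
$S\sim P_g^n$ has a subsequence $Z$ of length at most $96n\alpha$ for which $\Lambda(h,Z)$
contains a density within distance $2\delta$ of $g$.
\end{lemma}

\begin{proof}
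For a density $u$ and a sequence $Z$ of length $j\le n$, define a distribution $Q_{u,Z}$ on
$X^n$ as follows. Choose a uniformly random set of $j$ positions, write $Z$ in them in
order, and fill the other positions with independent draws from $P_u$.
For $f\in F$, let
$$E_f=\{S\in X^n:\dist(A(S),f)\le\delta\}.$$
Call $f$ \emph{heavy} if $Q_{h,Z}(E_f)\ge e^{-50n\alpha}/4$. To form $\Lambda(h,Z)$, scan $F$
and keep each heavy density that is at distance more than $2\delta$ from those already kept.
The events $E_f$ of the kept densities are disjoint, which bounds the size of the list.
Every heavy density is within $2\delta$ of the list, so it remains to find $Z$ that makes
$g$ heavy.

If $\alpha>1/16$, take $Z=S$. Its length is at most $16n\alpha$, and $g$ is heavy whenever
$S\in E_g$. So assume $\alpha\le1/16$. Let
$$B=\{x:g(x)>4h(x)\},$$
and let $Z$ be the subsequence of the points of $S$ that lie in $B$.
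On $B$ we have $(\sqrt g-\sqrt h)^2\ge g/4$, and hence $P_g(B)\le8\alpha\le1/2$.
By Markov's inequality, $Z$ is longer than $96n\alpha$ with probability at most $1/12$.

Let $g'$ be the density of $P_g$ conditioned on $X\setminus B$. The conditional
distribution of $S$ given $Z$ is $Q_{g',Z}$. So the expectation of $Q_{g',Z}(E_g)$ is at
least $2/3$, and with probability at least $1/3$,
\begin{equation}
\label{eq:half}
Q_{g',Z}(E_g)\ge1/2 .
\end{equation}

We now compare $g'$ with $h$, reading $0/0$ as $0$. Outside $B$ we have
$(g-h)^2/h\le9(\sqrt g-\sqrt h)^2$. Since $P_h(B)\le P_g(B)$,
$$\int_{X\setminus B}\frac{g^2}{h}
=\int_{X\setminus B}\Big(\frac{(g-h)^2}{h}+2g-h\Big)
\le18\alpha+1-2P_g(B)+P_h(B)\le1+18\alpha .$$
It follows that $\int g'^2/h\le(1+18\alpha)(1-8\alpha)^{-2}\le e^{50\alpha}$.
The distributions $Q_{g',Z}$ and $Q_{h,Z}$ differ only in how at most $n$ independent
points are drawn. By the Cauchy--Schwarz inequality,
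$$Q_{g',Z}(E_g)^2\le e^{50n\alpha}\,Q_{h,Z}(E_g).$$
Thus~\eqref{eq:half} implies that $g$ is heavy. The probability that $Z$ is short and $g$ is
heavy is at least $1/3-1/12=1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $J=\lceil\log(1/\eps)\rceil$. For $j\in[J]$, let $\delta_j=2^{-j-1}\ge\eps/4$ and
$\alpha_j=(4\delta_j)^a$. Take a learner with accuracy $\delta_j$ and
$n_j\le D/\delta_j^a$ samples, and let $\Lambda_j$ be the lists that Lemma~\ref{lem:round}
gives for it and $\alpha_j$. Note that $n_j\alpha_j\le16D$.
Let $h_0$ be the first member of $F$.

\paragraph{Compression.}
Round $j$ uses $3(J-j+3)$ fresh batches of $n_j$ sample points. The compressor looks for a
subsequence $Z_j$ of a batch, of length at most $96n_j\alpha_j$, and a density
$h_j\in\Lambda_j(h_{j-1},Z_j)$ with $\dist(h_j,g)\le2^{-j}$. It takes the first such pair,
appends $Z_j$ to the kernel, and records the length of $Z_j$ and the position of $h_j$.
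Each round costs $O(D)$ points and $O(D)$ bits. The total sample size is at most
$$\sum_{j=1}^J3(J-j+3)\,D\,2^{a(j+1)}=O(D/\eps^a).$$

\paragraph{Reconstruction.}
Recover $h_1,\dots,h_J$ one after the other, and output $h_J$.
On a malformed message, output $h_0$.

\paragraph{Correctness.}
Suppose that the rounds before $j$ succeeded. Then $\dist(h_{j-1},g)\le2^{-j+1}=4\delta_j$,
which for $j=1$ holds trivially. So $\He(h_{j-1},g)^2\le\alpha_j$.
The batches of round $j$ are independent of $h_{j-1}$, and by Lemma~\ref{lem:round} each
provides a suitable pair with probability at least $1/4$. Since $(3/4)^3<1/2$, round $j$
fails with probability at most $2^{-(J-j+3)}$. These bounds sum to less than $1/4$.
If no round fails, then $\dist(h_J,g)\le2^{-J}\le\eps$.
\end{proof}

The next proof follows the treatment of mixtures in~\cite{ABHLMP}, with an accuracy for
each component that depends on its weight.

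\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $g=\sum_iw_ig_i$ have at most $k$ components, all of positive weight. Define $\eps_i$ by
$$\eps_i^a=\eps^a\max\{1,1/(kw_i)\},\qquad\text{so that}\qquad\sum_iw_i\eps_i^a\le2\eps^a .$$
We describe a density $h_i\in F$ within $2\eps_i$ of each $g_i$. If $\eps_i>1/2$, any fixed
member of $F$ will do. Otherwise, use Theorem~\ref{thm:general} with the accuracy in
$(\eps_i/2,\eps_i]$ that has the form $2^u\eps$ for an integer $u\ge0$, and record $u$ and
the length of the kernel. This requires $m_i=O(D/\eps_i^a)\le O(Dkw_i/\eps^a)$ points from
$g_i$, and we may assume $m_i\ge1$.

Choose $M=O(Dk/\eps^a)$, independently of $g$, so that $w_iM\ge8m_i$ for all these $i$.
By Chebyshev's inequality, a batch of $M$ points from $g$ contains $m_i$ points drawn from
component $i$ with probability at least $1/2$. So it yields a message for $g_i$ with
probability at least $1/3$. With $O(\log(2k))$ batches, all components get a message with
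probability at least $2/3$.

By convexity, $\dist(\sum_iw_ih_i,g)^a\le8\eps^a$. Round the weights to multiples of
$1/\lceil k/\eps^a\rceil$ that sum to $1$, and record them. This moves the mixture by at most
$\eps^a$ in total variation, and so by at most $\eps$ in $\dist$.
We have obtained a scheme for $F_k$ with accuracy $9\eps$, size
$O(kD\log(1/\eps)+k\log(k/\eps))$ and sample size $O(Dk\log(2k)/\eps^a)$.
Apply Theorem~\ref{thm:learn}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:lower}]
Both classes live on a countable set with counting measure and a special point $o$.
Every other point $x$ has a fixed weight $w(x)$, and every member of the class gives $x$
mass $0$ or $w(x)$. The learner gives mass $w(x)$ to each observed $x\ne o$, and the
remaining mass to $o$. Its error in total variation is the mass of the unobserved points
other than $o$. For the lower bounds, note that densities at distance more than $2\eps$
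require different messages.

(1) For $J\ge1$ and $b\in\N^J$, let $f_b$ give mass $2^{-j}$ to the point $(j,b_j)$ for
each $j\in[J]$, and mass $2^{-J}$ to $o$. The expected error of the learner is at most
$$\sum_{j\ge1}2^{-j}e^{-n2^{-j}}\le2\int_0^\infty e^{-nu}\,du=2/n .$$
Since $\He^2\le\TV$, Markov's inequality gives $n_F(\delta)=O(1/\delta^2)$ in Hellinger distance.
Let $J$ be the largest integer with $2^{-J}>4\eps^2$. Then $J\ge2\log(1/\eps)-3$, and we
may assume $J\ge1$. The $M^J$ densities with $b\in[M]^J$ are at pairwise Hellinger distance
more than $2\eps$, and their supports contain $JM+1$ points in all.
Hence $M^J\le(JM+2)^\tau2^t$ for every $M$, which forces $\tau\ge J$.

(2) For $j\ge1$, let block $j$ consist of $N_j=d2^j$ disjoint pairs of points of weight
$2^{-j}/N_j$. A member of the class chooses $J\ge1$ and one point from each pair in the first
$J$ blocks, and gives mass $2^{-J}$ to $o$. Since $w(1-w)^n\le1/n$, the expected error of
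the learner is at most
$$\sum_{j\ge1}\min\{2^{-j},N_j/n\}\le4\sqrt{d/n}.$$
So $n_F(\delta)=O(d/\delta^2)$ in total variation.
Choose $J$ with $8\eps<2^{-J}\le16\eps$, and fix the choices in the first $J-1$ blocks.
By the Gilbert--Varshamov bound, there are $2^{\Omega(N_J)}$ choices in block $J$, every two
of which differ in at least a quarter of the pairs. The resulting densities are at pairwise
distance more than $2\eps$. Their supports contain at most $4N_J<d/(2\eps)$ points in all.
Hence $(d/\eps)^\tau2^t\ge2^{\Omega(N_J)}$, and $N_J\ge d/(16\eps)$.
\end{proof}

\section{Concluding remarks and questions}

In Hellinger distance, learning with $D/\eps^2$ samples and compressing to size $D$ are the
same property, up to logarithmic factors. Finite pseudo-dimension gives more: the number of
stored points does not grow with the accuracy. Two questions remain.

\paragraph{Smaller kernels.}
For pseudo-dimension $d$, Theorem~\ref{thm:vc} keeps $2^{O(d)}$ points.
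Theorem~\ref{thm:general}, applied to the learner of~\cite{BBS}, keeps
$O(d\log^2(1/\eps))$ points. Is there a scheme whose kernel size is polynomial in $d$ and
independent of $\eps$? The result of Cai et al.~\cite{Cai} for binary classes makes this
plausible, but we do not know how to apply it without labels.

\paragraph{Robust compression.}
Ashtiani et al.\ also defined robust schemes, in which the sample is drawn from a
distribution that is only close to $g$. We have not treated this variant.
Our schemes are unaffected when arbitrary points are added to the sample, since the
compressor may ignore them, but removing points may hide a part of $g$ altogether.
Is there a description, in terms of learning, of the classes that have small robust schemes?

\end{document}
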